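# Identifying Reward, Discounting and Naïveté in Inverse Reinforcement Learning From a Single Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) tries to recover a reward function from behaviour, but many rewards usually fit the same behaviour. Recent work suggests that this ambiguity is harmful when the agent discounts non-exponentially, as people appear to do. We show that the conclusion is reversed when choices are observed at several *delays*. Such data are the ordinary behaviour of a resolute agent, and the advance choices of a naïve or sophisticated one. We first find the exact ambiguity of the reward, for every discount function and every episodic environment. Reward shaping arises from the linear recurrences that the discount function satisfies. Hyperbolic discounting satisfies none, so it reveals the reward up to terms that no policy can influence. We then suppose that the reward, the discount function, the noise levels and the agent's beliefs about its own future behaviour are all unknown. For a hyperbolic agent, and almost every reward and environment with enough states, choices at $|\mathcal A|+3$ delays identify the reward up to a positive affine transformation. They also identify the discount function and the beliefs at those delays. This number of delays is sharp. No parametric form for the discount function and no normalisation of the reward is needed.

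## Introduction

Inverse reinforcement learning (IRL) infers what an agent wants from what it does. When IRL is used to elicit preferences, it is not enough for the learnt reward to reproduce the observed behaviour. We typically want to optimise that reward on the agent's behalf, perhaps with more patience than the agent has. The data must then determine everything about the reward that matters for optimisation.

There are two obstacles. The first is that a policy leaves the reward ambiguous even when we know how the agent plans. The second is that we do not know how people plan. They seem to discount roughly hyperbolically, which makes their preferences change over time, and they may anticipate this fully, partly, or not at all.

Skalse and Abate (2024a) study the first obstacle for general discount functions. They introduce resolute, naïve and sophisticated behavioural models, describe the ambiguity of the last two in environments with a bounded horizon, and conclude that IRL is generally unable to recover the right optimal policy. They leave three problems open: the ambiguity of the resolute model, environments with an unbounded horizon, and misspecified discount functions.

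In this paper we address both obstacles. Our starting point is that a time-inconsistent agent treats the same decision differently depending on how far away it is. We therefore study the agent's *delay profile*, which records how it chooses an action that will be carried out $t$ steps from now, for $t=0,1,2,\dots$. For a resolute agent, this is just its policy. For a naïve or sophisticated agent, the policy is the entry at $t=0$, and the other entries are choices made in advance. We have two main results.

1. **Known discounting (Theorem 1).** We give the set of rewards that fit a profile in closed form, for all three kinds of agent, every discount function and every episodic environment. The ambiguity is harmless in all environments if and only if the discount function satisfies no linear recurrence. This holds for hyperbolic discounting, and in that case a small misspecification of the discount function causes only a small error (Theorem 2).

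2. **Unknown discounting and unknown beliefs (Theorem 3).** Suppose the agent discounts hyperbolically, or by any other mixture of infinitely many exponentials, and that the learner does not know this. In one generic environment, $|\mathcal A|+3$ delays jointly identify the reward, the discount function and the agent's forecast of its own behaviour. One delay fewer does not suffice (Theorem 4).

### Related Work

Under exponential discounting, a softmax policy determines the reward only up to potential shaping (Ng, Harada and Russell 1999; Magnac and Thesmar 2002; Skalse et al. 2023). Under rank or connectivity conditions, this ambiguity can be removed with several environments, several experts with known discount factors, or a finite horizon (Cao, Cohen and Szpruch 2021; Kim et al. 2021; Rolland et al. 2022). The finite-horizon results also exploit a time-varying policy, and are the closest precursors of Theorem 1. Yao et al. (2024) consider several experts with unknown exponential discount factors. Armstrong and Mindermann (2018) show that a reward cannot be separated from a completely unrestricted planner. Evans, Stuhlmüller and Goodman (2016) perform Bayesian inference for hyperbolic agents, and Chan, Critch and Dragan (2021) observe that correctly modelled biases can make behaviour more informative.

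Econometricians have identified present bias using normalisations of the reward, exclusion restrictions, a final period, or auxiliary data (Tsubota 2021; Heidhues and Strack 2021; Mahajan, Michel and Tarozzi 2025; Abbring, Daljord and Iskhakov 2025). Daljord, Nekipelov and Park (2019) identify a nonparametric discount function in a problem with a terminating action. Abbring, Daljord and Iskhakov call for an identification strategy built on preference reversals, and Theorem 3 provides one in the Boltzmann setting. Advance choices are a standard experimental tool (Read and van Leeuwen 1998; Augenblick and Rabin 2019), although their interpretation depends on assumptions about the agent's information (Strack and Taubinsky 2021). The rank of a discount function, which we use below, also governs when dynamic programming admits a finite-dimensional state (Xu 2026).

## Preliminaries

### Reinforcement Learning

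An environment has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m\ge2$ actions, a terminal state $s_\top$, and a transition function $\tau:\mathcal S\times\mathcal A\to\Delta(\mathcal S\cup\{s_\top\})$, which the learner knows. We assume that $\tau$ is *episodic*, meaning that every policy terminates with probability 1 from every state. Cycles are allowed. The probability of surviving $j$ steps then decays geometrically, uniformly over policies (Skalse and Abate 2024a, Lemma 2).

Only the expectation of a reward over the next state affects behaviour, so we take a reward to be a vector $R\in\mathbb R^{\mathcal S\times\mathcal A}$. Define linear maps $E,P:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S\times\mathcal A}$ by
$$(Ef)(s,a)=f(s),\qquad (Pf)(s,a)=\sum_{s'\in\mathcal S}\tau(s'\mid s,a)f(s').$$
We regard a stationary policy $\nu$ as the linear map $(\nu Q)(s)=\sum_a\nu(a\mid s)Q(s,a)$. Thus $\nu E$ is the identity.

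### Discount Functions

A *discount function* is a map $d:\mathbb N\to[0,1]$ with $d(0)=1$.

**Definition 1.** The *rank* of $d$ is the least $\rho$ for which there are real numbers $c_0,\dots,c_\rho$, with $c_\rho=1$, such that
$$\sum_{j=0}^{\rho}c_j\,d(t+j)=0\quad\text{for all }t\ge0.$$
If there is no such recurrence, then $\rho=\infty$.

Exponential discounting has rank 1. Quasi-hyperbolic discounting, where $d(t)=b\delta^t$ for $t\ge1$ and $b,\delta\in(0,1)$, has rank 2.

**Definition 2.** A discount function is *diffuse* if $d(t)=\int\gamma^t\,\mu(\mathrm d\gamma)$ for a probability measure $\mu$ on $(0,1]$ with infinite support.

The hyperbolic function $1/(1+\alpha t)$ is diffuse (Sozou 1998). So is $(1+\alpha t)^{-p}$ for all $\alpha,p>0$, as we see by giving $-\log\gamma$ a gamma distribution. For diffuse $d$ and nonzero $c$,
$$\sum_{i,j}c_ic_j\,d(i+j)=\int\Big(\sum_jc_j\gamma^j\Big)^2\mu(\mathrm d\gamma)>0.$$
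Hence every Hankel matrix $H_k(d)=(d(i+j))_{0\le i,j\le k}$ is invertible, and $\rho=\infty$. By the Cauchy–Schwarz inequality, the ratios
$$g_t=d(t)/d(t-1)\in(0,1)$$
are strictly increasing.

### Partial Identifiability

Some ambiguity in the reward is unavoidable, and also unimportant. To describe it, let
$$U_0=\mathbb R^{\mathcal S},\qquad U_{j+1}=\{f: Pf\in EU_j\}.$$
Thus $f\in U_j$ when the agent cannot influence the expected value of $f$ during the next $j$ steps, where $f(s_\top)=0$. These subspaces decrease to a limit $U$. The *latency* of the environment is the least $\kappa$ with $U_\kappa=U$. It is at most $n$.

**Definition 3.** A reward is *inert* if it lies in $EU$.

Given the starting state, an inert reward has the same expectation at each time step under all policies. Adding one to $R$ therefore changes no comparison between policies, under any discount function. Identification up to inert rewards is the best that behaviour in a single environment can give.

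## Choices at Different Delays

Suppose the agent must decide now what action to take in state $s$, $t$ steps from now. The value of an action depends on what the agent expects to do afterwards. We represent this by a *forecast* $\nu=(\nu_1,\nu_2,\dots)$, where $\nu_t$ is the stationary policy it expects to use $t$ steps from now.

**Definition 4.** An *agent* is a tuple $(R,d,\nu,\beta)$, where $\beta=(\beta_0,\beta_1,\dots)$ is a sequence of positive temperature parameters. Its $Q$-functions are
$$Q_t=\sum_{j\ge0}d(t+j)\,P\nu_{t+1}\cdots P\nu_{t+j}\,R.$$
Equivalently, they are the unique bounded solution of
$$Q_t=d(t)R+P\nu_{t+1}Q_{t+1}.\tag{1}$$
Its *delay profile* is $\pi=(\pi_0,\pi_1,\dots)$, where $\pi_t(a\mid s)\propto\exp\beta_tQ_t(s,a)$.

### Behavioural Models

Let $\sigma_t(\cdot\mid s)$ be uniform on the maximisers of $\pi_t(\cdot\mid s)$, which are also the maximisers of $Q_t(s,\cdot)$. A *forecast rule* is any function $F$ from profiles to forecasts, and an agent *follows* $F$ if $\nu=F(\pi)$. We call the following rules *standard*.

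- **Resolute or naïve:** $\nu_t=\sigma_t$. The agent expects to follow the plan that it now considers best. A resolute agent does so, and its policy at time $t$ is $\pi_t$. A naïve agent replans at each step, and its policy is $\pi_0$.
- **Sophisticated:** $\nu_t=\sigma_0$. The agent expects to do whatever seems best when the time comes.
- **Noise-aware sophisticated:** $\nu_t=\pi_0$. The agent also anticipates its own mistakes.
- **Mixed:** $\nu_t=w\sigma_t+(1-w)\bar\nu$, for a fixed $w\in[0,1]$ and a fixed stationary policy $\bar\nu$. The first rule is the case $w=1$.

We say that an agent *has a mixed forecast* if the last formula holds for some $w$ and $\bar\nu$. Every agent that follows a standard rule has one. So do partially naïve agents who misjudge their future discounting (O'Donoghue and Rabin 2001), or who expect to keep their plan with some probability (cf. Eliaz and Spiegler 2006).

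With constant temperatures, the first two rules give the three Boltzmann models of Skalse and Abate (2024a). Their formula for the resolute $Q$-function omits the factor $d(t)$ in (1). We include it, since otherwise the maximising actions need not be resolute. In an environment with cycles, a rule need not determine exactly one agent. Our statements apply to every agent that follows it.

**Example 1.** In the gym environment of Skalse and Abate, exercising gives reward $x=-16$ and then $y=30$, while going home gives 0. With $\beta_t=1$, the log-odds of exercising at delay $t$ are $x\,d(t)+y\,d(t+1)$. An exponential agent reveals only $x+\gamma y$, however many delays we observe. If $d(t)=1/(1+t)$, then delays 0 and 1 reveal that $x+y/2=-1$ and $x/2+y/3=2$. These equations determine both rewards.

## Identifiability From Delay Profiles

All proofs are in the appendix.

### Exact Characterisation

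Fix $\tau$, $d$, $\beta$ and a forecast rule $F$. We say that $R$ *explains* $\pi$ if the agent $(R,d,F(\pi),\beta)$ has profile $\pi$.

**Definition 5.** Let $d$ have finite rank $\rho$, with coefficients $c_j$ as in Definition 1. For $\Phi\in U_{\rho-1}$, the *recurrence shaping* generated by $\Phi$ is the reward
$$D_\Phi(s,a)=\sum_{j=0}^{\rho}c_j\,\mathbb E\big[\Phi(s_{\rho-j})\mid s_0=s,\ a_0=a\big].$$

Since $\Phi\in U_{\rho-1}$, these expectations do not depend on the later actions. For exponential discounting, $\Phi$ is arbitrary and $D_\Phi=E\Phi-\gamma P\Phi$, which is ordinary potential shaping.

**Theorem 1.** *Consider any episodic environment, any discount function of rank $\rho\le\infty$, any temperatures and any forecast rule. If $R$ explains $\pi$, then the set of rewards that explain $\pi$ is $R+\mathcal N_d$, where*
$$\mathcal N_d=\begin{cases}EU+\{D_\Phi:\Phi\in U_{\rho-1}\}&\text{if }\rho<\infty,\\ EU&\text{if }\rho=\infty.\end{cases}$$
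*Moreover, $\dim\mathcal N_d=\dim U_{\rho-1}$, where $U_\infty=U$.*

The ambiguity is thus a linear space that depends neither on the reward nor on the kind of agent. Its dimension is largest for exponential discounting. The next result says exactly when it is harmful.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\rho>\kappa$, then $\pi$ determines $R$ up to an inert reward. It therefore determines how policies are ranked under every discount function.*
2. *If $\rho\le\kappa$, then for all but finitely many $\gamma\in(0,1]$, there are two rewards that explain $\pi$ and have no common optimal policy under exponential discounting with $\gamma$.*
3. *The first case holds in every episodic environment if and only if $\rho=\infty$.*

In particular, the policy of one hyperbolic resolute agent determines the optimal policy for every discount factor. Theorems 8 and 9 of Skalse and Abate (2024a) assert the opposite when applied to the resolute model, with the policy defined at all times. The reward perturbations in their proofs cancel at time 0, but not at later times. The missing factor $d(t)$ does not explain the difference: their formula equals $Q_t+(1-d(t))R$, which tends to $R$ for hyperbolic $d$, so its softmax determines our profile. There is no conflict with their results on naïve and sophisticated policies, which use $\pi_0$ alone.

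Demonstrations of a resolute agent show $\pi_t(\cdot\mid s)$ only if $s$ can be reached at time $t$ from the initial distribution. This is enough whenever every state can be reached by way of a cycle.

**Proposition 1.** *Let $d$ be diffuse, and suppose that each state is reachable at infinitely many times. If the Boltzmann-resolute policies of two rewards agree at all reachable pairs $(s,t)$, then the rewards differ by an inert reward.*

We can also recover the reward explicitly from finitely many delays. Put $\nu_0=\pi_0$, and define the advantages
$$A_t=Q_t-E\nu_tQ_t=\beta_t^{-1}(I-E\nu_t)\log\pi_t.$$
Under a known standard rule and known temperatures, $A_t$ can be computed from $\pi_0$ and $\pi_t$.

**Theorem 2.** *Suppose that the agent discounts with $d$, while the learner assumes a discount function $\hat d$ for which $H_\kappa(\hat d)$ is invertible. There is an estimate $\hat R$, linear in $A_0,\dots,A_{2\kappa}$ and otherwise depending only on $\tau$ and $\hat d$, such that*
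$$\operatorname{dist}(\hat R-R,\;EU)\le C_\tau\,\|H_\kappa(\hat d)^{-1}\|\,\|R\|\max_{t\le2\kappa}|\hat d(t)-d(t)|.$$
*The norms are Euclidean, and $C_\tau$ depends only on $\tau$.*

Thus at most $2n+1$ delays suffice for a hyperbolic agent, and the error grows at most linearly with the misspecification. By contrast, an arbitrarily small error in an exponential discount factor can cause a large error in the learnt reward (Skalse and Abate 2024b).

### Unknown Discounting and Unknown Beliefs

We now suppose that the learner knows only $\tau$, and that the agent has a mixed forecast. We consider either of two families $\mathcal T$ of transition functions.

- **(a) Free termination:** all transition functions. Here we assume $m\ge3$.
- **(b) Constant termination:** those that terminate with probability $1-\lambda$ after every action, for a fixed $\lambda\in(0,1)$. Here any $m\ge2$ is allowed, and constant rewards are inert.

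"Almost every" refers to Lebesgue measure on $\mathcal T\times\mathbb R^{\mathcal S\times\mathcal A}$. The following is our central result.

**Theorem 3.** *Let $n\ge2m+6$. Fix a diffuse discount function $d$, temperatures $\beta$, and a standard forecast rule. For almost every $(\tau,R)$, the following holds.*

*Let $(R,d,\nu,\beta)$ follow the rule, and let $(R',d',\nu',\beta')$ be any agent with a mixed forecast. Suppose that their profiles agree at delays $0,\dots,L$, where $L\ge m+2$. Then there are constants $c>0$ and $c'$ such that*
$$R'=cR+c',$$
$$d'(t)=d(t),\quad \beta'_t=\beta_t/c\quad(0\le t\le L),\qquad \nu'_t=\nu_t\quad(1\le t\le L).$$
*In family (a), $c'=0$.*

Only the true reward and the environment are assumed to be generic. The competing explanation may use any reward, any discount function, any degree of naïveté, and a different noise level at every delay. The conclusion is global, and the number of delays does not grow with $n$. The whole profile determines the whole discount function. For a resolute agent whose initial distribution has full support, the required data are just the first $m+3$ steps of its demonstrations.

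The bound on $L$ cannot be lowered.

**Theorem 4.** *In the setting of Theorem 3, let the rule be noise-aware, or mixed with $w=0$ and $\bar\nu$ of full support. For almost every $(\tau,R)$, each agent that follows the rule agrees at delays $0,\dots,m+1$ with another agent whose reward is not a positive affine transformation of $R$. The other agent has a stationary forecast and a strictly decreasing discount function.*

Nor is it enough that the agent be time-inconsistent. The usual quasi-hyperbolic approximation to hyperbolic discounting behaves quite differently.

**Proposition 2.** *Let $d$ and $d'$ be any two quasi-hyperbolic discount functions. In every episodic environment, each agent with discount function $d$ and a mixed forecast has the same profile as some agent with discount function $d'$. The two agents have the same forecast, and $\beta'_td'(t)=\beta_td(t)$ for all $t$.*

## Discussion and Further Work

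We have shown that the shaping ambiguity of IRL comes from the linear recurrences of the discount function, and that it disappears for hyperbolic agents whose choices are seen at several delays. Generically, the same data also separate what the agent wants from how it discounts and from what it believes about itself. This does not contradict Armstrong and Mindermann (2018), since we assume additive rewards, softmax choice, correct beliefs about $\tau$, and a mixed forecast. Within these assumptions, the learner needs no prior knowledge of the reward or the discount function.

Our results have three main limitations. First, for naïve and sophisticated agents they require advance choices. Second, they concern exact choice probabilities. The matrices $H_\kappa(d)$ can be badly conditioned when the latency is large, and we have not determined the sample complexity of Theorem 3. Third, Theorem 3 is generic, so unlike Theorem 1 it gives no guarantee for a particular deterministic environment. It would be valuable to find a structural condition on $\tau$ that replaces genericity, and to allow for agents with mistaken beliefs about the dynamics.

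## Appendix: Proofs

### Core Lemmas

**Lemma 1.** *There are integers $k_i\ge0$, vectors $u_{i,1},\dots,u_{i,k_i}$ that together form a basis of a complement of $U$ in $\mathbb R^{\mathcal S}$, and vectors $v_{i,0},\dots,v_{i,k_i}$ that together form a basis of a complement of $EU$ in $\mathbb R^{\mathcal S\times\mathcal A}$, such that*
$$Eu_{i,l}=v_{i,l},\qquad Pu_{i,l}=v_{i,l-1}.$$
*Moreover, $PU\subseteq EU$, $U_j=U\oplus\operatorname{span}\{u_{i,l}:l>j\}$, and $\kappa=\max_ik_i$.*

*Proof.* We use Kronecker's canonical form for a pair of linear maps (Gantmacher 1959, Chapter XII). When $E$ is injective, it states that $(E,P)$ is the direct sum of a square pair on which $E$ is invertible and of $(k_i+1)\times k_i$ blocks of the displayed form. The other block types cannot occur, since $E$ has a kernel on each of them.

Let $U'$ be the domain of the square pair, so that $PU'\subseteq EU'$. Induction on $j$ gives $U_j=U'\oplus\operatorname{span}\{u_{i,l}:l>j\}$. Hence $U'=U$ and $\kappa=\max_ik_i$. ∎

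Write $[D]_{i,j}$ for the coefficient of $v_{i,j}$ in a reward $D$, and $[\Phi]_{i,j}$ for the coefficient of $u_{i,j}$ in $\Phi$. We set $[\Phi]_{i,0}=[\Phi]_{i,k_i+1}=0$.

**Lemma 2.** *If $Z_t=E\Phi_t-P\Phi_{t+1}$ for all $t$, then $\sum_{j=0}^{k_i}[Z_{t+j}]_{i,j}=0$ for all $i$ and $t$.*

*Proof.* By Lemma 1,
$$[Z_t]_{i,j}=[\Phi_t]_{i,j}-[\Phi_{t+1}]_{i,j+1}.\tag{2}$$
The sum telescopes, and both boundary terms are zero. ∎

### Exact Characterisation of Identifiability

**Proof of Theorem 1.** With the forecast fixed at $F(\pi)$, each $Q_t$ is linear in the reward. Two $Q$-functions have the same softmax exactly when they differ by an element of $\operatorname{im}E$. So $R+D$ explains $\pi$ if and only if every $Q$-function of $D$ has the form $E\Phi_t$. Since (1) has a unique bounded solution, this holds if and only if there is a bounded sequence $(\Phi_t)$ with
$$d(t)D=E\Phi_t-P\Phi_{t+1}\quad\text{for all }t\ge0.\tag{3}$$
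This is time-dependent potential shaping (Devlin and Kudenko 2012; Cao, Cohen and Szpruch 2021). We claim that (3) is solvable if and only if
$$\sum_{j=0}^{k_i}[D]_{i,j}\,d(t+j)=0\quad\text{for all }i\text{ and }t.\tag{4}$$

Necessity is Lemma 2. For sufficiency, set
$$[\Phi_t]_{i,j}=\sum_{l=j}^{k_i}d(t+l-j)[D]_{i,l}.$$
This expression vanishes at $j=k_i+1$, and by (4) it vanishes at $j=0$. By (2), it solves (3) in block $i$.

It remains to treat the component $Ef$ of $D$ in $EU$. Define $N:U\to U$ by $P=EN$. Then $EN^jf=(P\nu)^jEf$ for any stationary policy $\nu$, so $N^jf$ decays geometrically. We can therefore take $\sum_jd(t+j)N^jf$ as the component of $\Phi_t$ in $U$. The resulting sequence is bounded and solves (3), which proves the claim.

The polynomials $\sum_jp_jz^j$ with $\sum_jp_jd(t+j)=0$ for all $t$ form an ideal of $\mathbb R[z]$. Condition (4) says that each polynomial $D_i(z)=\sum_j[D]_{i,j}z^j$ lies in this ideal. If $\rho=\infty$, then the ideal is zero, so (4) says that $D\in EU$.

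If $\rho<\infty$, then the ideal is generated by $\chi(z)=\sum_jc_jz^j$. Its elements of degree at most $k_i$ have the basis $z^{l-\rho}\chi(z)$, for $\rho\le l\le k_i$. On the other hand, $D_\Phi=\sum_jc_j(P\nu)^{\rho-j}E\Phi$ for any stationary $\nu$. For $\Phi=u_{i,l}$ with $l\ge\rho$, this equals $\sum_jc_jv_{i,l-\rho+j}$, whose polynomial is $z^{l-\rho}\chi(z)$. For $\Phi\in U$, it lies in $EU$. By Lemma 1, the vectors $u_{i,l}$ with $l\ge\rho$ form a basis of a complement of $U$ in $U_{\rho-1}$. This gives both the formula for $\mathcal N_d$ and its dimension. ∎

**Proof of Corollary 1.** If $\rho>\kappa$, then $U_{\rho-1}=U$, so $\mathcal N_d=EU$.

If $\rho\le\kappa$, choose $D\in\mathcal N_d\setminus EU$. Some $D_i$ is a nonzero polynomial. Let $\gamma\in(0,1]$ not be one of its roots, and let $V^+$ and $V^-$ be the maximal and minimal $\gamma$-discounted value functions of $D$. If $V^+=V^-=V$, then the two Bellman equations give $D=EV-\gamma PV$. By Lemma 1 this implies $D_i(\gamma)=0$, a contradiction. So $V^+(s)>V^-(s)$ for some $s$.

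Let $B$ bound the absolute value of every value function of $R$, and let $x>0$. A policy that is optimal for $R+xD$ has $D$-value at least $V^+(s)-2B/x$ at $s$. A policy that is optimal for $R-xD$ has $D$-value at most $V^-(s)+2B/x$. For large $x$, no policy is optimal for both, and both rewards explain $\pi$.

For the third part, let $\rho<\infty$. Consider an environment where at $s_0$ the agent either terminates or enters a corridor $s_1\to\dots\to s_\rho\to s_\top$. The indicator of $s_\rho$ lies in $U_{\rho-1}\setminus U_\rho$, so $\kappa\ge\rho$. ∎

**Proof of Proposition 1.** Let the rewards be $R$ and $R'=R+D$, and let $\Phi_t(s)=\max_aQ'_t(s,a)-\max_aQ_t(s,a)$. At a reachable pair $(s,t)$, we have $Q'_t(s,a)-Q_t(s,a)=\Phi_t(s)$ for all $a$, so (3) holds there. Successors of reachable pairs are reachable. Telescoping (3) under a fixed stationary policy $\nu$ therefore gives
$$\sum_{j\ge0}d(t+j)\big((P\nu)^jD\big)(s,a)=\Phi_t(s).$$

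Fix $s,a,a'$. Let $x_j$ be the difference between the values of $(P\nu)^jD$ at $(s,a)$ and $(s,a')$, and let $X(\gamma)=\sum_jx_j\gamma^j$. Since $x_j$ decays geometrically, $X$ is analytic near $[0,1]$. We have shown that $\int\gamma^tX(\gamma)\,\mu(\mathrm d\gamma)=0$ for infinitely many $t$.

Suppose $X\not\equiv0$. Then $X$ has finitely many zeros in $[0,1]$, so the measure $|X|\mu$ is nonzero. Let $\gamma^*>0$ be the largest point of its support. Choose $\epsilon\in(0,\gamma^*)$ so that $X$ does not change sign on $[\gamma^*-\epsilon,\gamma^*]$. In absolute value, this interval contributes at least a positive multiple of $(\gamma^*-\epsilon/2)^t$ to the integral. The rest contributes $O((\gamma^*-\epsilon)^t)$. So the integral is nonzero for all large $t$, a contradiction.

Hence all $x_j$ vanish, and we can write $(P\nu)^jD=Ef_j$ for every $j$. Then $Pf_j=Ef_{j+1}$, so by induction on $l$, every $f_j$ lies in every $U_l$. Thus $D=Ef_0$ is inert. ∎

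**Proof of Theorem 2.** With $V_t=\nu_tQ_t$, equation (1) gives $d(t)R-A_t=EV_t-PV_{t+1}$. By Lemma 2, for $0\le t\le\kappa$,
$$b_i(t):=\sum_{j=0}^{k_i}[A_{t+j}]_{i,j}=\sum_{j=0}^{k_i}d(t+j)[R]_{i,j}.$$
That is, $b_i=H^{(i)}[R]_i$, where $H^{(i)}$ consists of the first $k_i+1$ columns of $H_\kappa(d)$. Define $\hat H^{(i)}$ likewise from $\hat d$. It has full column rank, and its pseudoinverse has norm at most $\|H_\kappa(\hat d)^{-1}\|$.

Let $\hat R$ have coordinates $[\hat R]_i=(\hat H^{(i)})^+b_i$ and no component in $EU$. Then
$$[\hat R-R]_i=(\hat H^{(i)})^+\big(H^{(i)}-\hat H^{(i)}\big)[R]_i,$$
and $\|H^{(i)}-\hat H^{(i)}\|\le(\kappa+1)\max_{t\le2\kappa}|\hat d(t)-d(t)|$. Changing basis costs a factor that depends only on $\tau$. ∎

### Generic Environments

In this section and the next we assume the hypotheses of Theorem 3. Put $T=m+2$, so that $n\ge2T+2$, and put $q_t=Q_t/d(t)$. Let $C\subseteq\mathbb R^{\mathcal S}$ be $\{0\}$ in family (a), and the constant functions in family (b). From now on, $\|\cdot\|$ is the supremum norm or the operator norm it induces.

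We first show that the $q_t$ may be treated as freely chosen generic vectors. Let $J$ be $\{1,\dots,T\}$ or a single positive delay. Consider a semialgebraic condition on $(q_t)_{t\in J}$ and on finitely many of the policies $\sigma_t,\nu_t$. Call the condition *negligible* if, for each value of the policies, the set of $(q_t)_{t\in J}$ that satisfy it is null and is invariant under adding a constant to any $q_t$.

**Lemma 3.** *Given a negligible condition, for almost every $(\tau,R)$, no agent that follows the rule satisfies it.*

*Proof.* Let $J_0=J\cup\{0\}$ and $Y=\mathbb R^{\mathcal S\times\mathcal A}/EC$. There is a null set $B\subseteq Y^{J_0}$ that contains $(q_t)_{t\in J_0}$ for every agent that follows the rule and satisfies the condition. For the mixed and sophisticated rules, this is because the policies involved take finitely many values. For the noise-aware rule, the $\sigma_t$ take finitely many values and $\nu_t$ is a continuous function of $q_0\in Y$, so we can apply Fubini's theorem.

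Let $\Omega$ be the set of pairs $(P,R)$ with $P$ in the affine hull of $\mathcal T$ and $\|P\|<1$. Negative entries are allowed. This set is convex, is open in its affine hull, and contains almost all of $\mathcal T\times\mathbb R^{\mathcal S\times\mathcal A}$. If an analytic map on $\Omega$ has a surjective derivative at one point, then it is a submersion outside a null set. Preimages of null sets under such a map are therefore null.

*Step 1: a fixed forecast.* Fix any sequence $\nu$. The series in Definition 4 converges locally uniformly for complex $P$ with $\|P\|<1$. So the map $\Gamma_\nu:\Omega\to Y^{J_0}$ given by $(P,R)\mapsto(q_t)_{t\in J_0}$ is analytic. We exhibit a point where its derivative is surjective.

Number the states $1,\dots,n$, and take $\lambda=1/2$ in family (a). Define $M$ by $(Mf)(s)=\lambda f(s+1)$ for $s<n$. Let $(Mf)(n)$ be $0$ in family (a), and $\lambda f(n)$ in family (b). Take $P^\circ=EM$ and $R^\circ=E\mathbf 1_{n-1}$, where $\mathbf 1_s$ is the indicator of state $s$. At this point, for every forecast, $Q_t=EV_t$ with
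$$V_t(s)=\lambda^{n-1-s}\,d(t+n-1-s)\quad(s<n),\qquad V_t(n)=0.$$
Differentiating (1) in a direction $(\dot P,\dot R)$ gives $\dot Q_t=z_t+EM\nu_{t+1}\dot Q_{t+1}$, where
$$z_t(s,a)=d(t)\dot R(s,a)+\sum_{s'<n}\dot P(s'\mid s,a)\,\lambda^{n-1-s'}d(t+n-s').$$

The vectors $(d(t),\dots,d(t+n-1))$ for $t\in J_0$ are linearly independent. For $J_0=\{0,\dots,T\}$ this holds because $H_T(d)$ is invertible, and for $J_0=\{0,t\}$ it holds because $g_1\ne g_{t+1}$. We can thus prescribe $(z_t(s,a))_{t\in J_0}$ freely by perturbing only the entries for $(s,a)$. In family (b), we use $\dot P(n\mid s,a)$, which does not affect $z_t$, to preserve the row sum.

For $s<n$, the difference $\dot Q_t(s,a)-z_t(s,a)$ depends only on the perturbations at states greater than $s$. For $s=n$, it is a number $e_t$ that is independent of $a$ and depends only on the perturbation at $n$. In family (a), $e_t=0$. Given targets $(y_t)_{t\in J_0}$, first choose the perturbation at state $n$ so that $z_t(n,\cdot)=y_t(n,\cdot)$. Then choose those at $s=n-1,\dots,1$ so that $\dot Q_t(s,\cdot)=y_t(s,\cdot)+e_t$. Now $\dot Q_t=y_t$ in $Y$. The derivative is therefore surjective, and $\Gamma_\nu^{-1}(B)$ is null.

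*Step 2: the sophisticated and mixed rules.* It suffices to show that, outside a null set, the forecast belongs to a fixed countable set. The sophisticated rule produces only finitely many forecasts.

For the mixed rule, let $(\mathsf Bq)(s)=w\max_aq(s,a)+(1-w)(\bar\nu q)(s)$. This map is nonexpansive, and the bounded sequence $(q_t)$ satisfies $q_t=R+g_{t+1}P\mathsf Bq_{t+1}$. Let $g_\infty=\lim_t g_t\le1$, and let $q_\infty$ be the fixed point of the contraction $q\mapsto R+g_\infty P\mathsf Bq$. Then
$$\limsup_t\|q_t-q_\infty\|\le\|P\|\limsup_t\|q_t-q_\infty\|,$$
so $q_t\to q_\infty$.

We have $R=\big(I-g_\infty P(w\sigma+(1-w)\bar\nu)\big)q_\infty$ for some deterministic policy $\sigma$. So for each $P$, the rewards for which $q_\infty$ has a tie between two actions lie in finitely many hyperplanes. For all other rewards, $\sigma_t$ is eventually constant. There are only countably many such sequences $(\sigma_t)$, and each determines the forecast.

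*Step 3: the noise-aware rule.* For a stationary policy $\nu$, let $G(P,\nu)=\sum_jd(j)(P\nu)^j$. As in the Eneström–Kakeya theorem,
$$(I-P\nu)\,G(P,\nu)=I-\sum_{j\ge1}\big(d(j-1)-d(j)\big)(P\nu)^j.$$
Since $d$ is decreasing, the last sum has norm at most $\|P\|<1$. So $G(P,\nu)$ is invertible. Let $\nu_Q$ be the softmax of $\beta_0Q$, and define an analytic map $\Psi:\Omega\to\Omega$ by
$$\Psi(P,Q)=\big(P,\;G(P,\nu_Q)^{-1}Q\big).$$
Every noise-aware agent has $(P,R)=\Psi(P,Q_0)$ and forecast $\nu_{Q_0}$. Its tuple $(q_t)_{t\in J_0}$ is thus $\Gamma(P,Q_0)$, where $\Gamma(P,Q)=\Gamma_{\nu_Q}(\Psi(P,Q))$ is analytic.

Consider the point $(P^\circ,EV_0)$, which $\Psi$ maps to $(P^\circ,R^\circ)$. At $(P^\circ,R^\circ)$ no $Q_t$ depends on the forecast, so the partial derivatives with respect to the forecast vanish. Hence $\mathrm d\Gamma=\mathrm d\Gamma_\nu\circ\mathrm d\Psi$ at our point, with $\nu$ the uniform policy. For the same reason, the derivative of $(P,R)\mapsto(P,G(P,\nu)R)$ is a left inverse of $\mathrm d\Psi$, so $\mathrm d\Psi$ is invertible. By Step 1, $\mathrm d\Gamma$ is surjective. Therefore $\Gamma^{-1}(B)$ is null, and so is its image under the smooth map $\Psi$. ∎

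Next we use the following consequence of semialgebraic dimension theory (Bochnak, Coste and Roy 1998). Suppose that a family of affine subspaces, each of codimension $k$, depends semialgebraically on a parameter in a semialgebraic set of dimension less than $k$. Then the union of the family is null.

**Lemma 4.** *Fix stationary policies $\sigma_t,\nu_t$ for $1\le t\le T$. For almost every $(q_1,\dots,q_T)$, the following holds. Let $\nu'_t=\nu_t+x\sigma_t+y$, where $x\in\mathbb R$ and $y\in\mathbb R^{\mathcal S\times\mathcal A}$ satisfies $\sum_ay(s,a)=-x$ for all $s$. Suppose that*
$$g'_t(\nu'_tq_t+\varphi)=g_t\nu_tq_t+\psi+e_t\mathbf 1\qquad(1\le t\le T)\tag{5}$$
*for some $g',e\in\mathbb R^T$ and $\varphi,\psi\in\mathbb R^{\mathcal S}$. Then $g'_t=g_t$ and $\nu'_t=\nu_t$ for all $t\le T$, and $\varphi$ and $\psi$ are constant.*

*Proof.* At state $s$, equation (5) reads
$$\big(g'_t\nu'_t(s)-g_t\nu_t(s)\big)\cdot q_t(s)=\psi(s)+e_t-g'_t\varphi(s).$$
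Call $(s,t)$ *active* if the coefficient vector on the left is nonzero. Its entries sum to $g'_t-g_t$. So $(s,t)$ is inactive exactly when $g'_t=g_t$ and $\nu'_t(s)=\nu_t(s)$. In that case,
$$y(s)=-x\sigma_t(s),\qquad g_t\varphi(s)-\psi(s)=e_t.\tag{6}$$
Different active equations involve disjoint coordinates of $q$, so they are linearly independent.

*Step 1: some state has no active delay.* Fix a pattern in which each state $s$ has $a_s\ge1$ active delays. Given the $2T+1$ numbers $(g',e,x)$, we count the dimensions available to $(y(s),\varphi(s),\psi(s))$.

- If no delay is inactive at $s$, there are $(m-1)+2=T-1$.
- If exactly one is inactive, then (6) leaves at most one, and $a_s=T-1\ge3$.
- If two or more are inactive, then (6) leaves none, because the $g_t$ are distinct.

In each case there are at most $a_s-1$. The parameters thus have dimension at most $2T+1-n+\sum_sa_s<\sum_sa_s$. Each choice of them confines $q$ to an affine subspace of codimension $\sum_sa_s$. So the pattern is possible only for a null set of $q$, and there are finitely many patterns.

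*Step 2: no state has an active delay.* Let $s_0$ have no active delay. Then $g'=g$, and $e_t=g_t\varphi(s_0)-\psi(s_0)$. Fix a state $s$, and put
$$\eta_t=x\sigma_t(s)+y(s),\qquad\tilde\varphi=\varphi(s)-\varphi(s_0),\qquad\tilde\psi=\psi(s)-\psi(s_0).$$
Equation (5) becomes
$$\eta_t\cdot q_t(s)=\tilde\psi/g_t-\tilde\varphi\qquad(1\le t\le T).\tag{7}$$
The sequence $\eta$ lies in a fixed vector space of dimension at most $m$, and (7) is homogeneous in $(\eta,\tilde\varphi,\tilde\psi)$. If $\eta\ne0$, we may therefore rescale it to have norm 1. There are three cases.

- If no $\eta_t$ vanishes, there are $T$ independent conditions on $q$, and at most $(m-1)+2<T$ parameters.
- If exactly one vanishes, say $\eta_{t_0}$, then $\eta_t=x(\sigma_t(s)-\sigma_{t_0}(s))$, which leaves finitely many choices of $\eta$. Equation $t_0$ leaves one parameter in $(\tilde\varphi,\tilde\psi)$, against $T-1$ conditions.
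- If two or more vanish, there are again finitely many choices of $\eta$, and $\tilde\varphi=\tilde\psi=0$. At least one condition remains.

So outside a null set, $\eta=0$ at every state. Then (7) gives $\tilde\varphi=\tilde\psi=0$. ∎

**Lemma 5.** *Fix $g>0$ and stationary policies $\nu,\sigma,\tilde\sigma$. For almost every $q$, if $\nu'=\nu+x(\sigma-\tilde\sigma)$ and $(g'\nu'-g\nu)q=e\mathbf 1$ for some real $g',x,e$, then $g'=g$ and $\nu'=\nu$.*

*Proof.* If $g'\ne g$, there are $n>3$ independent conditions on $q$ and three parameters. If $g'=g$ and $\nu'\ne\nu$, then $\sigma\ne\tilde\sigma$ and $(\sigma-\tilde\sigma)q$ is constant across states. This confines $q$ to a proper subspace. ∎

The failure of Lemma 4 or Lemma 5 is a negligible condition. It is semialgebraic by the Tarski–Seidenberg theorem, and a constant added to $q_t$ can be absorbed into $e_t$.

### Joint Identifiability

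**Proof of Theorem 3.** Almost every $(\tau,R)$ has the following two properties.

- **(G1)** If $Ef=Ph$, then $f,h\in C$.
- **(G2)** $R\notin\operatorname{im}E+\operatorname{im}P$.

For (G1), let $P_a$ and $P_{a'}$ be the transition matrices of two actions. If $Ef=Ph$, then $(P_a-P_{a'})h=0$. The kernel of $P_a-P_{a'}$ always contains $C$. It equals $C$ when $P_a=\lambda I$ and $P_{a'}$ is zero in family (a), or has all entries $\lambda/n$ in family (b). It therefore equals $C$ for almost every $\tau$. Then $h\in C$, and so $f\in C$. Property (G2) holds almost everywhere because $\dim(\operatorname{im}E+\operatorname{im}P)\le2n-\dim C<nm$.

By Lemma 3, we may also assume that the true agent satisfies the conclusion of Lemma 4. Similarly, for each $t>T$, we may assume that it satisfies the conclusion of Lemma 5 with $(g,\nu,\sigma,\tilde\sigma,q)=(g_t,\nu_t,\sigma_t,\sigma_1,q_t)$.

*Temperatures.* For $t\le L$, equality of the profiles gives $\beta'_tQ'_t-\beta_tQ_t\in\operatorname{im}E$. By (1),
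$$\beta'_td'(t)R'\equiv\beta_td(t)R\pmod{\operatorname{im}E+\operatorname{im}P}.$$
By (G2), the right side is nonzero in the quotient. Put $c=\beta_0/\beta'_0$. The case $t=0$ gives $R'\equiv cR$, and hence $c\beta'_td'(t)=\beta_td(t)$ for all $t\le L$.

Replace $(R',\beta')$ by $(R'/c,c\beta')$, which leaves the profile unchanged. Now $\beta'_td'(t)=\beta_td(t)>0$. So $q'_t=Q'_t/d'(t)$ satisfies $q'_t=q_t+E\varphi_t$ for some $\varphi_t$.

*Reduction to Lemma 4.* Let $W_t=\nu_{t+1}Q_{t+1}/d(t)$, so that
$$q_t=R+PW_t,\qquad W_{t-1}=g_t\nu_tq_t.\tag{8}$$
The same equations hold for the other agent when $t\le L$, with $g'_t=d'(t)/d'(t-1)$. Put $\psi_t=W'_t-W_t$. The first equation in (8) gives
$$R'-R=E\varphi_t-P\psi_t\qquad(0\le t\le L).$$
Write $\varphi=\varphi_0$ and $\psi=\psi_0$. By (G1), $\varphi_t-\varphi$ and $\psi_t-\psi$ lie in $C$. The second equation in (8) gives
$$g'_t(\nu'_tq_t+\varphi_t)=g_t\nu_tq_t+\psi_{t-1}.$$
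Thus the equation in (5) holds for all $1\le t\le L$, with $e_t\mathbf 1\in C$.

The two agents have the same $\sigma_t$ for $t\le L$, because their profiles agree. Both have mixed forecasts. So $\nu'_t=\nu_t+x\sigma_t+y$, where $x=w'-w$ and $y=(1-w')\bar\nu'-(1-w)\bar\nu$.

*Conclusion.* By Lemma 4, $g'_t=g_t$ and $\nu'_t=\nu_t$ for $t\le T$, and $\varphi$ and $\psi$ are constant. In family (b), it follows that $R'-R=E\varphi-P\psi$ is constant. In family (a), $e_t=0$, so $g_t\varphi=\psi$ for all $t\le T$. Hence $\varphi=\psi=0$ and $R'=R$.

Finally, let $T<t\le L$. Since $\nu'_1=\nu_1$, we have $y=-x\sigma_1$, and so $\nu'_t=\nu_t+x(\sigma_t-\sigma_1)$. Equation (5) says that $(g'_t\nu'_t-g_t\nu_t)q_t$ is constant. By Lemma 5, $g'_t=g_t$ and $\nu'_t=\nu_t$. Therefore $d'=d$ on $\{0,\dots,L\}$, and the rescaled temperatures agree there. Undoing the rescaling completes the proof. ∎

### Limits of Identifiability

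**Proof of Theorem 4.** We keep the notation of the previous two sections. Write $\nu$ for the true stationary forecast, which has full support, and put $K=m+1$. Besides (G1) and (G2), the following properties hold for almost every $(\tau,R)$.

(i) *For each $s$, the map*
$$(y,\varphi,\psi)\mapsto\big(y\cdot q_t(s)+\varphi-\psi/g_t\big)_{1\le t\le K}$$
*is a bijection from $\{y\in\mathbb R^m:\sum_ay_a=0\}\times\mathbb R^2$ to $\mathbb R^K$.* The vectors $(1)_t$ and $(1/g_t)_t$ are independent, so the determinant is a nonzero polynomial in $q$. Its vanishing is a negligible condition.

(ii) *There are no stationary policy $\nu'$ and numbers $g'_t\ne g_t$ such that $(g'_t\nu'-g_t\nu)q_t$ is constant for every $1\le t\le K$.* This would impose $nK$ independent conditions with $2K+n(m-1)<nK$ parameters, so it is negligible too.

(iii) *The vectors $(\nu P)^j\nu R$ for $0\le j<n$ form a basis of $\mathbb R^{\mathcal S}$.* Their determinant is analytic on $\Omega$, where for the noise-aware rule we use the parametrisation $\Psi$. It is nonzero at $(P^\circ,E\mathbf 1_n)$, where these vectors are $M^j\mathbf 1_n$ for every $\nu$. So it vanishes only on a null set, whose image under $\Psi$ is also null.

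Choose $g'_1,\dots,g'_K$ close to $g_1,\dots,g_K$, with $g'_t\ne g_t$ for all $t$. By (i), the linear system
$$y\,q_t+\varphi-\psi/g'_t=(g_t/g'_t-1)\,\nu q_t\qquad(1\le t\le K)$$
has a solution in which each row of $y$ sums to zero, and this solution tends to zero as $g'\to g$. For $g'$ close enough, $\nu'=\nu+y$ is a policy, and
$$g'_t(\nu'q_t+\varphi)=g_t\nu q_t+\psi\qquad(1\le t\le K).\tag{9}$$

Let $R'=R+E\varphi-P\psi$, and let $d'(t)=g'_1\cdots g'_t$ for $t\le K$. We choose the rest of $d'$ so that $W'_K=W_K+\psi$. Writing $h_j=d(K+1+j)/d(K)$ and $h'_j=d'(K+1+j)/d'(K)$, this requirement is
$$\sum_{j\ge0}h'_j(\nu'P)^j\nu'R'=\sum_{j\ge0}h_j(\nu P)^j\nu R+\psi.$$
Set $h'_j=h_j$ for $j\ge n$. By (iii) and continuity, we can solve for $h'_0,\dots,h'_{n-1}$, and $h'\to h$ as $g'\to g$. So $d'$ is positive and strictly decreasing when $g'$ is close enough to $g$.

If $W'_t=W_t+\psi$, then (8) gives $q'_t=q_t+E\varphi$. If also $1\le t\le K$, then (9) gives $W'_{t-1}=W_{t-1}+\psi$. By downward induction, $q'_t=q_t+E\varphi$ for all $t\le K$. With $\beta'_t=\beta_td(t)/d'(t)$, the two profiles agree at delays $0,\dots,K$.

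Suppose that $R'=cR+c'$. Then (G2) forces $c=1$, and (G1) forces $\varphi$ and $\psi$ to be constant. But then (9) contradicts (ii). ∎

**Proof of Proposition 2.** Let $d$ and $d'$ have parameters $(b,\delta)$ and $(b',\delta')$, and let $q_t=Q_t/d(t)$. For $t\ge1$ we have $q_t=R+\delta P\mathsf Bq_{t+1}$, with $\mathsf B$ as in the proof of Lemma 3. This recursion is a contraction and the sequence is bounded, so $q_t$ equals a fixed vector $q$ for all $t\ge1$. The forecast is therefore a stationary policy $\nu$. With $V=\nu q$,
$$q=R+\delta PV,\qquad q_0=q-(1-b)\delta PV.$$
Define
$$c=\frac{(1-b)\delta}{(1-b')\delta'},\qquad q'=q+(c-1)EV,\qquad R'=q'-c\delta'PV.$$
Then $\nu q'=cV$, so $q'=R'+\delta'P\nu q'$. The agent with reward $R'$, discount function $d'$ and forecast $\nu$ therefore has $q'_t=q'$ for $t\ge1$, and
$$q'_0=q'-(1-b')\delta'cPV=q_0+(c-1)EV.$$
Thus $q'_t-q_t\in\operatorname{im}E$ for every $t$. With $\beta'_t=\beta_td(t)/d'(t)$, the two profiles coincide. ∎
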